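# How Many Warm-Ups Does Muon Need? Predetermined Schedules on Nondegenerate Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Muon with weight decay, exact gradients and exact orthogonalization, on smooth strongly convex losses that satisfy a generic nondegeneracy condition. A warm-up is any ascent of the learning rate, gradual or abrupt. We show that the best worst-case error $\mathcal E$ of a predetermined learning rate and momentum schedule with $T$ steps and $W$ warm-ups satisfies, for large $T$,
$$\log(1/\mathcal E)=\Theta\big(\log T+\min\{W,\sqrt T\}\big).$$
Thus a bounded number of warm-ups gives only a polynomial rate, while repeated warm-ups reach the optimal rate $e^{-\Theta(\sqrt T)}$. The lower bounds hold with uniformly bounded curvature, in dimension growing with $T$. The bound in terms of $W$ lets the oracle break ties adversarially. We also show that no scheduler, even one that reads the loss, beats a polynomial worst-case rate while the momentum stays bounded away from one.

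## 1 Introduction

Norm-constrained optimizers with weight decay $\lambda$ solve
$$f^\star:=\min_{x\in\mathcal B}f(x),\qquad \mathcal B:=\{x\in\mathcal X:\|x\|\le1/\lambda\}.\tag{1}$$
Here $\mathcal X=\prod_i\mathbb R^{m_i\times n_i}$, and $\|x\|$ is the largest spectral norm of a layer. Matrix layers give Muon (Jordan et al., 2024), vector layers give normSGD, and scalar layers give sign updates. After rescaling to $\lambda=1$, the iteration is
$$
\begin{aligned}
g^t&=\beta_t^{\nu}m^t+(1-\beta_t^{\nu})\nabla f(x^t),& m^{t+1}&=\beta_tm^t+(1-\beta_t)\nabla f(x^t),\\
v^t&\in F(g^t):=\arg\min_{v\in\mathcal B}\langle g^t,v\rangle,& x^{t+1}&=(1-\eta_t)x^t+\eta_tv^t,
\end{aligned}\tag{2}
$$
with $x^0\in\mathcal B$, $m^0=\nabla f(x^0)$ and $\eta_t,\beta_t\in[0,1]$. The exponent $\nu\ge1$ is fixed: $\nu=1$ is plain momentum, and $\nu=2$ is Muon's Nesterov variant. The *standard* linear minimization oracle (LMO) returns $-UV^\top$ from the compact SVD of each layer.

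Riabinin et al. (2026) asked why these optimizers need warm-up. They assume that curvature grows with the loss gap, and obtain a warm-up and an $O(1/T)$ rate by optimizing a descent inequality. An upper bound cannot show that warm-up is necessary, or how much a better schedule could gain. This leaves two questions:

*(i) Must the learning rate ever increase when curvature is uniformly bounded?*

*(ii) How fast can scheduling make Muon converge, and what does each warm-up contribute?*

We answer both for deterministic, smooth, strongly convex and nondegenerate problems.

- We construct a predetermined schedule with at most $W$ warm-ups and error $O(T^{-1/2}e^{-c\min\{W,\sqrt T\}})$ (Theorem 1).
- We show that every predetermined schedule has worst-case error at least $e^{-C\sqrt T}$. With $W$ warm-ups and adversarial ties, the error is also at least $T^{-C}e^{-CW}$ (Theorem 2).
- We show that loss feedback cannot give a superpolynomial worst-case rate unless the momentum approaches one (Theorem 3).

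## 2 Related Work

**Warm-up theory.** Alimisis et al. (2025) prove a lower bound for gradient descent with a constant step, and Liu et al. (2025) prove one for non-increasing steps. Like Riabinin et al. (2026), both use curvature that depends on the loss. Our hard instances have condition number at most six. Repeated increases of the learning rate are familiar from warm restarts (Loshchilov and Hutter, 2017) and from accelerated schedules for gradient descent (Altschuler and Parrilo, 2025).

**Weight decay and Frank–Wolfe.** The constrained view (1) appears in Chen et al. (2024), Pethick et al. (2025) and Sfyraki and Wang (2025). Without momentum, (2) is the Frank–Wolfe method, whose general rate is $O(1/T)$ (Jaggi, 2013). Wirth et al. (2023) obtain $O(1/T^2)$ with predetermined steps in several settings, including polytopes under strict complementarity. They also obtain a linear rate on strongly convex sets when the gradient does not vanish. Spectral balls have both flat faces and curved directions, so boundary solutions generally fall outside these results.

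Linear rates on spectral sets are available from other algorithms, such as projected gradient descent or the method of Ding et al. (2020). Ma et al. (2026) prove linear convergence of a simplified Muon on matrix factorization. We know of no earlier superpolynomial guarantee for (2) when an active matrix layer has a rank-deficient optimal gradient.

**Techniques.** Our cycle alternates a return to a manifold with a tangent step, as in the $\mathcal{VU}$ method of Mifflin and Sagastizábal (2005). Its inner loop resembles conditional gradient sliding (Lan and Zhou, 2016). We also use an energy of the type in Chen et al. (2024), geometric step decay (Goffin, 1977), and Frank–Wolfe duality (Bach, 2015). The lower bounds start from the classical representation of iterates as polynomials in an eigenvalue (see Arjevani et al., 2016).

## 3 Theoretical Analysis

### 3.1 Assumptions and Motivation

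Write $|\cdot|$ for the Frobenius norm and $\kappa=\sum_i\min(m_i,n_i)$. The Frobenius diameter of $\mathcal B$ is $D=2\sqrt\kappa$. Let $x^\star$ solve (1), and put $G=\nabla f(x^\star)$ and $\Delta^t=f(x^t)-f^\star$.

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $L$-smooth on $\mathcal X$ in the Frobenius norm, and $|G|\le\Lambda$.

**Assumption 2.** For some $\delta\in(0,1]$, no layer of $x^\star-G$ has a singular value in $(1-\delta,1+\delta)$.

Assumption 2 is strict complementarity. The point $x^\star$ is the Euclidean projection of $x^\star-G$ onto $\mathcal B$, and this projection clips singular values at one. So if $G_i$ has rank $r_i$, its nonzero singular values are at least $\delta$. The layer $x_i^\star$ has $r_i$ singular values equal to one, and the others are at most $1-\delta$. We allow $G\ne0$, which is the case where weight decay changes the solution.

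The condition is generic: for almost every $b$, the loss $f-\langle b,\cdot\rangle$ satisfies it with some $\delta>0$. Indeed, let $Y$ be the point $x^\star-G$ of the tilted loss. Then $b=Y-\operatorname{proj}_{\mathcal B}Y+\nabla f(\operatorname{proj}_{\mathcal B}Y)$. The bad tilts are therefore a Lipschitz image of the null set of points $Y$ that have a singular value equal to one.

**Definition.** A schedule $(\eta_t,\beta_t)_{t<T}$ is *predetermined* if it does not depend on $f$, $x^0$ or the run. It has *at most $W$ warm-ups* if $(\eta_t)$ consists of one non-increasing block followed by $W$ unimodal blocks. A block is unimodal if it is first non-decreasing and then non-increasing. Blocks may be empty.

For example, linear warm-up followed by cosine decay has one warm-up.

### 3.2 Convergence with Repeated Warm-Ups

**Theorem 1.** There are $c,C>0$, depending only on $(\mu,L,\Lambda,\delta,\kappa,\nu)$, with the following property. For all $T\ge2$ and $W\ge0$, some predetermined schedule with at most $W$ warm-ups gives
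$$\Delta^T\le\frac{C}{\sqrt T}\exp\big(-c\min\{W,\sqrt T\}\big)$$
for every $f$ satisfying Assumptions 1 and 2, every $x^0\in\mathcal B$ and every way of breaking ties. The schedule depends only on these six parameters, $T$ and $W$.

**Discussion of Theorem 1.**

- **Complexity.** Accuracy $\varepsilon$ takes $O(\log^2(1/\varepsilon))$ steps and $O(\log(1/\varepsilon))$ warm-ups.
- **No change to the optimizer.** The schedule uses no function values, projections or knowledge of the ranks $r_i$. It is given in Section 5.

### 3.3 Necessity of Repeated Warm-Ups

Let $\mathcal H$ be the class of problems $(f,x^0)$ satisfying Assumptions 1 and 2 with $\mu=\delta=\frac12$, $L=3$, $\Lambda=10^6$ and $\kappa=2$.

**Theorem 2.** There is an absolute constant $C$ such that the following hold for every predetermined schedule of length $T\ge2$.

(a) On some problem in $\mathcal H$ of dimension $O(\sqrt T)$, the standard LMO gives $\Delta^T\ge e^{-C\sqrt T}$.

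(b) If the schedule has at most $W$ warm-ups, then on some problem in $\mathcal H$ of dimension $O(W+\log T)$, some way of breaking ties gives $\Delta^T\ge T^{-C}e^{-CW}$.

Fix parameters in Assumptions 1 and 2, and an upper bound on $\kappa$, so that the resulting class contains $\mathcal H$. For each schedule, take the worst error over this class and over ties. Let $\mathcal E(T,W)$ be the infimum of this error over predetermined schedules with at most $W$ warm-ups. The two theorems give the following.

**Corollary.** For all sufficiently large $T$ and all $W\ge0$,
$$\log\frac1{\mathcal E(T,W)}=\Theta\big(\log T+\min\{W,\sqrt T\}\big).$$

**Discussion of Theorem 2.**

- **Number of warm-ups.** To guarantee accuracy $\varepsilon$ on this class in $\varepsilon^{-o(1)}$ steps, under every tie rule, $\Theta(\log(1/\varepsilon))$ warm-ups are necessary and sufficient.
- **Origin of the effect.** The saturated directions improve only while the learning rate is large. During that time the unsaturated directions oscillate and corrupt the gradient. The buffer $m^t$ receives accurate information only while the learning rate is small, so the two regimes must alternate.
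- **Scope.** The hard instances have one vector layer and one scalar layer, and they also embed in a single matrix layer. They satisfy the smoothness assumption of Riabinin et al. (2026) with $K_1=K_\rho=0$. They say nothing about pure sign methods.

## 4 Extension to Adaptive Schedulers

The scheduler of Riabinin et al. (2026) chooses the learning rate from the loss and keeps the momentum fixed. The next bound covers every such rule.

**Theorem 3.** There is an absolute constant $C$ with the following property. For every $T\ge2$ and $\bar\beta\in[0,1)$, there is one problem in $\mathcal H$ on which every run of (2) with the standard LMO and all $\beta_t\le\bar\beta$ satisfies
$$\Delta^T\ge\Big(\frac{1-\bar\beta}{T}\Big)^{C}.$$
The schedule may be chosen with full knowledge of the problem.

## 5 Scheduler with Repeated Warm-Up

The constants $\gamma,\ell,\rho,\tau,C_0,c_0$ below are fixed in Appendix A.

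**Algorithm 1.**

1. For $t<\lfloor T/2\rfloor$, use $\eta_t=2/(t+2)$ and $\beta_t=0$. Set $a=C_0/\sqrt T$.
2. Run $\min\{W,\lfloor c_0\sqrt T\rfloor\}$ cycles. In each, let $n$ be the least integer with $(1-\rho)^n\le a^2$.
   - *Stable stage.* For $j=0,\dots,2n-1$, take $\ell$ steps with $\eta=\gamma$ and $1-\beta=a2^{-j}$.
   - *Decay stage.* For $k=0,\dots,n-1$, take one step with $\eta=\gamma(1-\rho)^k$ and $1-\beta=a2^{k-2n}$.
   - *Refresh.* Take one step with $\eta=0$ and $1-\beta=\tau$. Replace $a$ by $(1-\tau/4)a$.
3. Use $\eta=0$ for any remaining steps.

The stable stage drives the buffer toward a matrix of the correct rank. That matrix exposes a face of $\mathcal B$, and the decay stage minimizes $f$ over this face. The refresh then acts as a descent step on the dual problem.

The learning rate rises once per cycle. The rise can be made gradual by inserting $O(n)$ steps with $\beta=1$. Such steps leave the buffer unchanged, and the analysis of a cycle allows any starting weights in $\mathcal B$.

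## 6 Conclusion

On nondegenerate strongly convex problems, repeated warm-ups and momentum scheduling improve Muon's worst-case rate from polynomial to $e^{-\Theta(\sqrt T)}$. No growth of curvature is involved.

Our bounds match only up to constants in the exponent. In particular, they do not measure the value of a single initial warm-up, and they do not favour a gradual ramp over a jump. Noisy gradients, approximate orthogonalization, and Theorem 2(b) for the standard LMO remain open.

## Appendix A. Proof of Theorem 1

Put $\alpha_t=1-\beta_t$ and $\theta_t=1-\beta_t^\nu$, so that $\alpha_t\le\theta_t\le\nu\alpha_t$. Both $m^t$ and $g^t$ are convex combinations of gradients at points of $\mathcal B$. Each is therefore within $LD$ of every such gradient, and
$$|m^{t+1}-m^t|\le\alpha_tLD,\qquad |g^t-m^t|\le\nu\alpha_tLD.\tag{3}$$
Constants denoted by $C$ depend only on the six parameters and on constants already fixed.

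### A.1 Faces near the solution

Let $\mathcal M=\{y:\operatorname{rank}y_i\le r_i\text{ for all }i\}$. Call $y\in\mathcal M$ an *anchor* if $|y-G|\le\epsilon_0$, where $\epsilon_0\le\delta/2$ is a small constant. For an anchor $y$, write $F=F(y)$ and $\bar x=\arg\min_Ff$. Let $P$ be the orthogonal projection onto $\mathcal U=\operatorname{span}(F-F)$.

**Lemma 1.** If $\epsilon_0$ is small enough, every anchor has the following properties.

(a) For $v\in\mathcal B$, the nearest point of $F$ is $v'=\bar x+P(v-\bar x)$, and $\langle y,v-\bar x\rangle\ge\frac\delta8|v-v'|^2$.

(b) $F-\bar x$ contains the ball of radius $\delta/2$ about the origin of $\mathcal U$, and $P\nabla f(\bar x)=Py=0$.

(c) If $|p|\le\delta/4$, then $\operatorname{dist}(y+p,\mathcal M)\le|Pp|+\frac4\delta|p|^2$.

(d) If $v\in F(y+p)$, then $|v-v'|\le\frac8\delta|p|$, and $\langle Pp,v-w\rangle\le\frac8\delta|p|^2$ for all $w\in F$.

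*Proof.* By Weyl's inequality, we can rotate each layer so that $y=-\operatorname{diag}(\Sigma,0)$, where $\Sigma$ is an $r\times r$ diagonal matrix with entries at least $\delta/2$. Then $F=\{\operatorname{diag}(I,Z):\|Z\|\le1\}$, and $P$ keeps the lower right block. This gives the formula for $v'$ and $Py=0$.

(a) In each layer, $\langle y,v-\bar x\rangle\ge\frac\delta2(r-\operatorname{tr}v_{11})$. The first $r$ rows of $v$ have length at most one, so
$$|v_{11}-I|^2+|v_{12}|^2\le2(r-\operatorname{tr}v_{11}).$$
The first $r$ columns give the same bound with $v_{21}$. Hence $|v-v'|^2\le4(r-\operatorname{tr}v_{11})$. Now sum over layers.

(b) Let $x'$ be the point of $F$ nearest to $x^\star$. The numbers $\langle y,x^\star-x'\rangle$ and $\langle G,x'-x^\star\rangle$ are nonnegative, and their sum is at most $D\epsilon_0$. By (a), $|x'-x^\star|^2\le C\epsilon_0$. Smoothness then gives
$$\tfrac\mu2|\bar x-x^\star|^2\le f(\bar x)-f^\star\le f(x')-f^\star\le C\epsilon_0.$$
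For small $\epsilon_0$, we get $|\bar x-x^\star|\le\delta/2$. By Weyl's inequality, every lower right block of $\bar x$ has norm at most $1-\delta/2$. This proves the inclusion, and optimality gives $P\nabla f(\bar x)=0$.

(c) Replace the lower right block of $y+p$ by $p_{21}(p_{11}-\Sigma)^{-1}p_{12}$. The result has rank $r$, and the inverse has norm at most $4/\delta$.

(d) For $w\in F$, optimality of $v$ and (a) give $\langle p,v-w\rangle\le-\frac\delta8|v-v'|^2$. Taking $w=v'$ proves the first bound. For the second,
$$\langle Pp,v-w\rangle=\langle p,v'-w\rangle\le\langle p,v'-v\rangle\le\tfrac8\delta|p|^2.\qquad\square$$

Given an anchor, define
$$z^t=P(x^t-\bar x),\qquad d^t=P(v^t-\bar x),\qquad \phi(z)=f(\bar x+z)-f(\bar x)\quad(z\in\mathcal U).$$
Both $z^t$ and $d^t$ lie in $F-\bar x$, and $z^{t+1}=(1-\eta_t)z^t+\eta_td^t$. The function $\phi$ is $\mu$-strongly convex and is minimized at $0$. By smoothness,
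$$|P\nabla f(x^t)-\nabla\phi(z^t)|\le L\operatorname{dist}(x^t,F),\tag{4}$$
$$\phi(z^{t+1})\le\phi(z^t)+\eta_t\langle\nabla\phi(z^t),d^t-z^t\rangle+\tfrac12LD^2\eta_t^2.\tag{5}$$

### A.2 The stable stage

Fix
$$\sigma=\frac{\mu\delta^2}{32},\qquad\gamma=\frac{\sigma}{2\nu LD^2},\qquad b=\frac{2\nu LD^2}{\gamma},\qquad R=2\Big(\frac{6b}\delta+\nu LD+1\Big).$$

**Lemma 2.** There are constants $\ell$ and $\bar\alpha>0$ with the following property. Let $y$ be an anchor, $0<\alpha\le\bar\alpha$ and $|m^0-y|\le R\alpha$. From any $x^0\in\mathcal B$, take $\ell$ steps with $\eta_t=\gamma$ and $\alpha_t=\alpha$. Then $\operatorname{dist}(m^\ell,\mathcal M)\le R\alpha/2$.

*Proof.* We choose $\ell$ below, independently of $\alpha$. Write $o(1)$ for terms that vanish as $\alpha\to0$, uniformly over the class and over $t\le\ell$. By (3), $|g^t-y|\le(R+(\ell+\nu)LD)\alpha$.

Set $M^t=Pg^t/\alpha$ and $h_t=\max_{d\in F-\bar x}\langle M^t,-d\rangle$. Lemma 1(b,d) and convexity of the distance give
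$$\tfrac\delta2|M^t|\le h_t\le-\langle M^t,d^t\rangle+o(1),\qquad \operatorname{dist}(x^t,F)\le(1-\gamma)^tD+o(1).\tag{6}$$
For constant momentum, (2) implies
$$g^t-g^{t-1}=\alpha\big(\nabla f(x^t)-g^{t-1}\big)+(\theta-\alpha)\big(\nabla f(x^t)-\nabla f(x^{t-1})\big).$$
Thus $|M^t-M^{t-1}|\le\nu LD$. Also $Pg^{t-1}=o(1)$. So once $(1-\gamma)^t\le\gamma$, (4) and (6) give
$$|M^t-M^{t-1}-\nabla\phi(z^t)|\le\nu LD\gamma+o(1).\tag{7}$$

*The weights follow the buffer.* Put
$$B_t=h_t+\langle M^t,z^t\rangle=\max_{d\in F-\bar x}\langle M^t,z^t-d\rangle.$$
This maximum is $D$-Lipschitz in $M^t$. The update of $z^t$ and (6) therefore give
$$B_t\le(1-\gamma)B_{t-1}+\nu LD^2+o(1),\qquad B_0\le D(R+\nu LD).$$
Hence there is a constant $t_0\ge1$ such that $B_t\le b$ and (7) hold for $t\ge t_0$, when $\alpha$ is small. At such times, $h_t\ge2b$ implies
$$|M^t||z^t|\ge h_t-B_t\ge h_t/2\ge\tfrac\delta4|M^t|,$$
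and so $\mu|z^t|^2\ge2\sigma$.

*The energy decreases.* Let $E_t=h_t+\phi(z^{t+1})/\gamma$. By (6),
$$h_t\le h_{t-1}-\langle M^t-M^{t-1},d^t\rangle+o(1).$$
Add (5), divided by $\gamma$, and use (7). The terms $\langle\nabla\phi(z^t),d^t\rangle$ cancel. For $t\ge t_0$ and small $\alpha$, this leaves
$$E_t\le E_{t-1}-\mu|z^t|^2+\sigma.$$
If $h_t<2b$, then $E_t\le3b$ directly. In either case, $E_t\le\max\{E_{t-1}-\sigma,3b\}$.

Since $E_{t_0}\le D(R+(t_0+1)\nu LD)+b$, there is a constant $\ell$ with $E_{\ell-1}\le3b$. Then $|M^{\ell-1}|\le6b/\delta$. Moreover, $|m^\ell-g^{\ell-1}|\le\nu\alpha LD$. Lemma 1(c) now gives
$$\operatorname{dist}(m^\ell,\mathcal M)\le\big(6b/\delta+\nu LD+o(1)\big)\alpha\le R\alpha/2.\qquad\square$$

### A.3 The decay stage

**Lemma 3.** There are constants $\rho$ and $C_1$ such that the following holds for all small $a$. Suppose a cycle starts from any weights in $\mathcal B$, with a buffer $m$ satisfying $|m-G|\le\epsilon_0/2$ and $\operatorname{dist}(m,\mathcal M)\le Ra$. Let $(\tilde x,\tilde m)$ be the state after the decay stage. Then some anchor $y$ satisfies
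$$|y-m|\le C_1a,\qquad|\tilde m-y|+|\tilde x-\bar x|\le C_1a^2.$$

*Proof.* We will choose $\rho\le\min\{\gamma,1/3\}$. No constant before that choice depends on $\rho$. Put $\epsilon=a^2$, so that $2^{-n}\le\epsilon$.

By (3), the buffer moves by at most $(2\ell+1)LDa$ during the two stages. For small $a$, its nearest points in $\mathcal M$ are therefore anchors. Applying Lemma 2 for each $j$ shows that the stable stage ends within $Ra2^{-2n}$ of an anchor $y$. In particular, $|y-m|\le Ca$.

From $j=n$ onward, all buffers and oracle inputs are within $C\epsilon$ of $y$. By Lemma 1(d), throughout the decay stage and at its end,
$$\operatorname{dist}(x^t,F)\le(1-\gamma)^{n\ell}D+C\epsilon\le C\epsilon.\tag{8}$$

Index the decay stage by $k$, so that $\alpha_k=2^k\alpha_0\le\epsilon$ and $\eta_k=\gamma(1-\rho)^k$. We have $|m^0-y|\le R\alpha_0$, and (3) gives $|m^k-y|+|g^k-y|\le C\alpha_k$. Put $A_k=\theta_k+\sum_{j<k}\alpha_j\ge\alpha_k$. By (2), (4) and (8),
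$$Pg^k=Pm^0+\sum_{j<k}\alpha_j\nabla\phi(z^j)+\theta_k\nabla\phi(z^k)+O(\epsilon A_k).$$
For $j<k<n$, we have $|z^j-z^k|\le D(k-j)(3/2)^{k-j}\eta_k$. Also, both $2^{-k}$ and $\epsilon$ are at most $\eta_k/\gamma$ for $k<n$. It follows that
$$\Big|\frac{Pg^k}{A_k}-\nabla\phi(z^k)\Big|\le R2^{-k}+L\sum_{j<k}2^{j-k}|z^j-z^k|+C\epsilon\le C\eta_k.$$
Divide the second bound of Lemma 1(d) by $A_k$, and let $w$ range over the ball in Lemma 1(b). This yields
$$\langle\nabla\phi(z^k),d^k\rangle\le-\tfrac\delta2|\nabla\phi(z^k)|+C\eta_k.$$
Put $s_k=\sqrt{\phi(z^k)}$. By (5) and strong convexity, there are constants $c_2,C_2>0$ such that
$$s_{k+1}^2\le s_k^2-c_2\eta_ks_k+C_2\eta_k^2.$$

Choose
$$S=\max\{2C_2/c_2,\ \sqrt{3C_2},\ \sqrt LD/\gamma\},\qquad\rho=\min\{\gamma,\ 1/3,\ c_2/(4S)\}.$$
Then $s_0\le S\eta_0$. If $s_k\le S\eta_k$, convexity of the right side in $s_k$ gives
$$s_{k+1}^2\le\eta_k^2\max\{C_2,\ S^2-c_2S/2\}\le(1-\rho)^2S^2\eta_k^2.$$
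By induction, $s_n\le S\gamma\epsilon$. Strong convexity and (8) give $|\tilde x-\bar x|\le C\epsilon$. $\square$

### A.4 The refresh

Let $f^c$ be the convex conjugate of $f$, and define the dual gap
$$Q(m)=f^c(m)-\min_{v\in\mathcal B}\langle m,v\rangle+f^\star.$$
It is $1/L$-strongly convex and has minimum $Q(G)=0$, so $Q(m)\ge|m-G|^2/(2L)$. Its subgradients have norm at most $D+|m-G|/\mu$. Hence $Q$ is Lipschitz on the ball $|m-G|\le LD+1$, which contains all points used below.

**Lemma 4.** Let $y$ be an anchor and $0<\tau\le\tau_0:=\min\{1,\delta/(8L)\}$. Put $y^+=(1-\tau)y+\tau\nabla f(\bar x)$. Then
$$Q(y^+)\le(1-\tau/2)Q(y),\qquad f(\bar x)-f^\star\le2Q(y)/\tau_0.$$
If $Q(y)$ is small enough, then also $\operatorname{dist}(y^+,\mathcal M)\le C_3\tau^2Q(y)$, with $C_3$ independent of $\tau$.

*Proof.* Put $e=\nabla f(\bar x)-y$ and $\psi(m)=f^c(m)-\langle m,\bar x\rangle$. The function $\psi$ is $1/L$-strongly convex and attains its minimum $-f(\bar x)$ at $y+e$. Define
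$$\Gamma:=\psi(y)+f(\bar x)=Q(y)+f(\bar x)-f^\star.$$
Then $|e|^2\le2L\Gamma$ and $\psi(y^+)\le\psi(y)-\tau\Gamma$.

Since $Pe=0$, Lemma 1(a) gives, for all $v\in\mathcal B$,
$$\langle y^+,\bar x-v\rangle\le\tau|e||v-v'|-\tfrac\delta8|v-v'|^2\le2\tau^2|e|^2/\delta\le\tau\Gamma/2.$$
Hence $Q(y^+)\le Q(y)-\tau\Gamma/2$. The first claim follows from $\Gamma\ge Q(y)$. Taking $\tau=\tau_0$ and using $Q\ge0$ gives $\Gamma\le2Q(y)/\tau_0$, which proves the second. The third is Lemma 1(c) with $p=\tau e$. $\square$

### A.5 Completing the proof

We show that each cycle preserves the invariant
$$\operatorname{dist}(m,\mathcal M)\le Ra,\qquad Q(m)\le\tau^{-3/2}a.\tag{9}$$
For fixed $\tau$ and small $a$, (9) implies the hypotheses of Lemma 3. The resulting anchor satisfies $Q(y)\le(\tau^{-3/2}+C_4)a$, with $C_4$ independent of $\tau$. The refreshed buffer is $m^+=y^++O(a^2)$. By Lemma 4,
$$Q(m^+)\le(1-\tau/2)(\tau^{-3/2}+C_4)a+Ca^2,$$
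$$\operatorname{dist}(m^+,\mathcal M)\le C_3(\tau^{1/2}+C_4\tau^2)a+Ca^2.$$
Fix $\tau\le\tau_0$ so small that $\tau^{-1/2}\ge4(C_4+1)$ and $C_3(\tau^{1/2}+C_4\tau^2)\le R/2$. For all $a$ below a constant, (9) then holds for $m^+$ with $(1-\tau/4)a$ in place of $a$. The loss at the end of the cycle satisfies
$$f(\tilde x)-f^\star\le2Q(y)/\tau_0+(\Lambda+LD)C_1a^2\le Ca.$$

Step 1 of Algorithm 1 is the Frank–Wolfe method, so $\Delta^t\le2LD^2/(t+2)$ for $t\ge1$ (Jaggi, 2013). At its end, strong convexity and smoothness give $|m-G|\le C/\sqrt T$. Since $G\in\mathcal M$ and $Q$ is Lipschitz, (9) holds with $a=C_0/\sqrt T$ for a suitable $C_0$. For large $T$, this value of $a$ is small enough.

Cycle $k$ takes at most $C(\log T+k)$ steps. For small $c_0$, all cycles therefore fit in $T/2$ steps. Each cycle is one non-increasing block of learning rates and reduces $a$ by the factor $1-\tau/4$. This proves the theorem for large $T$; if there are no cycles, the Frank–Wolfe bound suffices. For bounded $T$, use $\eta_t=0$ and enlarge $C$. $\square$

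## Appendix B. Proofs of Theorems 2 and 3

We use only one property of momentum:
$$g^u=\sum_{s\le u}\omega_{u,s}\nabla f(x^s),\qquad\omega_{u,s}\ge0,\qquad\sum_s\omega_{u,s}=1.$$
The weights are determined by the schedule, and $\omega_{u,u}\ge1-\beta_u$. Put $\Pi_{s,t}=\prod_{s\le j<t}(1-\eta_j)$ and $w_{t,u}=\eta_u\Pi_{u+1,t}$. Then
$$x^t=\Pi_{s,t}x^s+\sum_{s\le u<t}w_{t,u}v^u,\qquad\sum_{s\le u<t}w_{t,u}=1-\Pi_{s,t}.\tag{10}$$

### B.1 The hard instances

Fix an odd $C^2$ function $\chi$ such that $\chi,\chi',\chi''$ are bounded and $\chi(s)=s$ on $[-2,2]$. Let $K\ge1$, $n=2K$, $A=10^6$ and $\mathbf e=\mathbf 1/\sqrt n\in\mathbb R^n$. The two layers are a vector $(p,q)\in\mathbb R^{1+n}$ and a scalar $z$. For $\xi\in[-\frac12,\frac12]$, define
$$f_\xi=\tfrac12p^2-Ap+\tfrac12\sum_{j=1}^nh_jq_j^2+\tfrac12(z-\xi)^2+b_0\,\chi(z-\xi)^2\chi(\langle\mathbf e,q\rangle),\qquad h_j=1+\frac jn.$$
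The absolute constant $b_0\in(0,1]$ is chosen so that the Hessian of the last term has norm at most $\frac12$. On $\mathcal B$, both copies of $\chi$ act as the identity. We start at $(p,q,z)=(0,-b_0\mathbf e,0)$.

The solution is $x^\star=(1,0,\xi)$, and $x^\star-G=(A,0,\xi)$. So the problem lies in $\mathcal H$. To obtain a single matrix layer, arrange the two layers block-diagonally and add half the squares of the remaining entries to the loss. The runs below are then also runs for that matrix.

Associate a random path with the schedule as follows. Mark each time $u<T$ independently with probability $\eta_u$, and put $t_0=T$. Given $t_k$, let $u_{k+1}$ be the last marked time strictly before $t_k$, and draw $t_{k+1}$ from the distribution $\omega_{u_{k+1},\cdot}$. If there is no such marked time, stop and put $J=k$.

The marks before $t_k$ have not yet been examined. So, given the past and $t_k=t$, the path stops with probability $\Pi_{0,t}$ and selects $u$ with probability $w_{t,u}$. Let $\pi(t)$ be the probability that $t_k=t$ for some $1\le k\le\min\{J,K\}$.

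**Lemma 5.** There is an absolute constant $C_5$ such that every run on $f_\xi$ with $\Delta^T\le e^{-C_5K}$ satisfies
$$\mathbb P(J<K)+\sum_t\pi(t)(z^t-\xi)^2\le3\cdot100^{-K},\qquad(z^T-\xi)^2\le100^{-K}.$$

*Proof.* Put $\zeta_t=(z^t-\xi)^2\le9/4$. Let $N_u$ be the length of the first layer of $g^u$, so that $A/2\le N_u\le2A$. By (10), the rescaled coordinate $y_j^t=-\sqrt n\,q_j^t/b_0$ satisfies
$$y_j^t=\Pi_{0,t}+\sum_{u<t}\sum_{s\le u}\frac{w_{t,u}\omega_{u,s}}{N_u}\big(\zeta_s-h_jy_j^s\big).$$
The numbers $N_u$ and $\zeta_s$ do not depend on $j$. Put $R_k=\prod_{i=1}^kN_{u_i}^{-1}$. Unrolling the recursion gives $y_j^T=\sum_{k\ge0}c_k(-h_j)^k$, where
$$c_k=\mathbb E[R_k;\,J=k]+\mathbb E[R_{k+1}\zeta_{t_{k+1}};\,J>k],\qquad0\le c_k\le(2/A)^k.$$

Strong convexity gives $|x^T-x^\star|^2\le4\Delta^T$. For large $C_5$, this implies $\zeta_T\le100^{-K}$ and $|y_j^T|\le(4/A)^n$ for every $j$. The truncated polynomial $Y(h)=\sum_{k<n}c_k(-h)^k$ therefore satisfies $|Y(h_j)|\le3(4/A)^n$.

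Apply Lagrange interpolation at $h_1,\dots,h_n$. At $h=-1$, the absolute values of the basis polynomials sum to at most
$$\sum_{j=1}^n\frac{(3n)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(6n)^{n-1}}{(n-1)!}\le17^n.$$
Hence $\sum_{k<n}c_k=Y(-1)\le3(68/A)^n$.

Finally, $R_k\ge(2A)^{-K}$ for $k\le K$. The first quantity in the lemma is thus at most
$$(2A)^K\sum_{k<K}c_k\le3(9248/A)^K\le3\cdot100^{-K}.\qquad\square$$

**Lemma 6.** Fix a predetermined schedule. Call a run on some $f_\xi$ *accurate* if $\Delta^T\le e^{-C_5K}$. If an accurate run exists, there are times
$$T>u_1\ge t_1>u_2\ge t_2>\dots>u_K\ge t_K\ge0$$
such that $\eta_{u_k}\ge1/(4T)$ for all $k$, and every accurate run satisfies
$$|z^{t_k}-\xi|\le\varrho:=4\sqrt T\,10^{-K}\qquad(k=1,\dots,K).$$

*Proof.* The law of the path depends only on the schedule. Consider three bad events.

- $J<K$. By Lemma 5, this has probability at most $0.03$.
- Some time $u$ with $\eta_u<1/(4T)$ is marked. This has probability at most $1/4$.
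- Some $t_k$ with $1\le k\le K$ has $\pi(t_k)<1/(4T)$. This also has probability at most $1/4$.

Take a path that avoids all three. For every accurate run, Lemma 5 gives $(z^{t_k}-\xi)^2\le12T\cdot100^{-K}$. $\square$

### B.2 Proof of Theorem 2(a)

The standard LMO returns $v_z^u\in\{-1,0,1\}$. For $0\le s<t\le T$ with $\Pi_{s,t}<1$, the average
$$(1-\Pi_{s,t})^{-1}\sum_{s\le u<t}w_{t,u}v_z^u$$
thus lies in a set of at most $3^{t-s}$ points, determined by the schedule. Remove from $[-\frac12,\frac12]$ the intervals of radius $3^{-(t-s)}/(4T^2)$ around these points. Over all pairs $(s,t)$, their total length is at most $1/2$. Choose $\xi$ in the remainder. By (10),
$$|z^t-\xi|+|z^s-\xi|\ge(1-\Pi_{s,t})\frac{3^{-(t-s)}}{4T^2}\qquad\text{for all }s<t.$$

Take $K=\lceil8\sqrt T\rceil$, so that $3^K\ge128T^{7/2}$. Suppose the run is accurate, and apply the last bound to $s=t_{k+1}$ and $t=t_k$ from Lemma 6. Since $s\le u_{k+1}<t$, we have $1-\Pi_{s,t}\ge1/(4T)$. Therefore
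$$3^{t_k-t_{k+1}}\ge\frac1{32T^3\varrho}=\frac{10^K}{128T^{7/2}}\ge3^K.$$
Each of the $K-1$ gaps has length at least $K$. This gives $T\ge K(K-1)>T$, a contradiction. Hence $\Delta^T>e^{-C_5K}$. $\square$

### B.3 Proof of Theorem 2(b)

We first prove that for each $t<T$, some $\xi$ and some way of breaking ties give
$$|z^{t+1}-\xi|\ge\eta_t.\tag{11}$$

Let $\mathcal S_t$ be the set of tuples $(\xi,v_z^0,\dots,v_z^{t-1})$ that occur in valid runs. The oracle input of the first layer never vanishes, so $g_z^t$ is a continuous function of the tuple. We have $\mathcal S_0=[-\frac12,\frac12]$ and
$$\mathcal S_{t+1}=\{(s,v)\in\mathcal S_t\times[-1,1]:v\,g_z^t(s)=-|g_z^t(s)|\}.$$
Thus $\mathcal S_{t+1}$ is compact, and it projects onto $\mathcal S_t$ with fibres that are points or intervals. A partition of $\mathcal S_{t+1}$ into two nonempty closed sets would project to such a partition of $\mathcal S_t$. By induction, every $\mathcal S_t$ is connected.

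The symmetry $(z,\xi)\mapsto(-z,-\xi)$ shows that $\mathcal S_t=-\mathcal S_t$ and that $g_z^t$ is odd. So $g_z^t$ vanishes somewhere on $\mathcal S_t$. At that point, both $v_z^t=1$ and $v_z^t=-1$ are valid. The resulting values of $z^{t+1}$ differ by $2\eta_t$, which proves (11).

Now take $K=W+2+\lceil\log_{10}(16T^{3/2})\rceil$, so that $\varrho<1/(4T)$. Suppose all runs are accurate. Lemma 6 and (11) give $\eta_{t_k-1}\le\varrho$ for $k<K$. Hence, between any two consecutive times $u_{k+1}<u_k$, the learning rate falls strictly below its values at both.

A unimodal or non-increasing block can therefore contain at most one $u_k$. This forces $K\le W+1$, a contradiction. So some run has $\Delta^T>e^{-C_5K}\ge T^{-C}e^{-CW}$. $\square$

### B.4 Proof of Theorem 3

Put $\theta=1-\bar\beta$, $\xi=\frac12$ and $K=\lceil\log_{10}(31T/\sqrt\theta)\rceil$. Lemma 5 concerns a single run, so it applies to the realized schedule, however that was chosen. Suppose $\Delta^T\le e^{-C_5K}$, and write $w_u=w_{T,u}$ and $e_u=z^u-\xi$.

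We have $\mathbb P(J=0)=1-\sum_uw_u$ and $\pi(u)\ge w_u\omega_{u,u}\ge\theta w_u$. Lemma 5 therefore gives
$$\sum_uw_u\ge0.97,\qquad\sum_uw_ue_u^2\le3\cdot100^{-K}/\theta,\qquad e_T^2\le100^{-K}.$$

The sequence $X_u=\Pi_{u,T}e_u$ satisfies $X_{u+1}=X_u+w_u(v_z^u-\xi)$, where $\frac12\le|v_z^u-\xi|\le\frac32$. Squaring and summing yields
$$\tfrac14\sum_uw_u^2\le e_T^2+3\sum_uw_u|e_u|.$$
By the Cauchy–Schwarz inequality, the left side is at least $1/(5T)$, and the right side is at most $6\cdot10^{-K}/\sqrt\theta$. This contradicts the choice of $K$. Hence $\Delta^T>e^{-C_5K}\ge(\theta/T)^C$. $\square$
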